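# EMPIRICAL DISCREPANCIES OF CONVEX SETS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

Suppose that $X_1,\dots,X_n$ are independent vectors whose $d$ coordinates are independent with a common regular density $f$, such as the uniform or the normal. Let $d\to\infty$ with $\log n=o(d^2)$. For the class of convex sets, the discrepancy, the binary Vapnik–Chervonenkis entropy, and the size of the largest shattered subset are each shown to be asymptotic to $n(2\Phi(r)-1)$. Here $r=c(f)\sqrt d\,n^{-2/d}$, and $c(f)$ is given by a one-dimensional variational problem. For bounded $r$, the least discrepancy attainable by any $n$ points is asymptotic to $n(\Phi(2r)-\frac12)$. For every log-concave distribution, $d\ge4$, and all $n$, the mean discrepancy is at most $Cd\,n^{1-2/(d+1)}$ with $C$ absolute, as conjectured by Kur, Dagan and Rakhlin.

*AMS subject classifications.* Primary 60D05; Secondary 11K38, 52A23, 62G30.

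*Key words and phrases.* Isotropic discrepancy, entropy, convex sets, wet part, high dimension, log-concave distributions.

**1. Introduction.** Steele [22] attached three subadditive processes to a sample and a class of sets, and showed that under independent sampling their time constants vanish together. For convex sets he also took up Kingman's problem [11] of calculating such constants. When the distribution has a density the constants are zero, which says nothing about how large a sample is needed. The objective of this paper is to let the dimension grow with the sample, so that the three limits become nontrivial, and to calculate them.

Let $X_1,X_2,\dots$ be independent with distribution $F$ on $R^d$, and let $\mathcal C$ be the class of convex Borel sets. The discrepancy is

$$D_n=\sup_{A\in\mathcal C}\Big|\sum_{i=1}^n1_A(X_i)-nF(A)\Big|. \tag{1.1}$$

We write $\Delta_n$ for the number of sets $A\cap\{X_1,\dots,X_n\}$, $A\in\mathcal C$, and $k_n$ for the size of the largest shattered subset of the sample, that is, the largest subset in convex position. Thus $k_n\le\log_2\Delta_n\le n$. The symbol $Z_n$ stands for any one of $D_n$, $k_n$, $\log_2\Delta_n$. Finally, $D_n^*$ is the infimum of (1.1) over all choices of $n$ points.

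In fixed dimension the exponent is well understood. For the uniform distribution on a cube, Schmidt [21] proved $D_n^*\ge c_dn^{1-2/(d+1)}$, and Stute [23] showed that random points attain this order up to logarithms when $d\ge3$. Using Bronshtein's entropy bound [6], Kur, Dagan and Rakhlin [17] obtained $ED_n\le C_dn^{1-2/(d+1)}$ for all log-concave $F$ and $d\ge4$. They conjectured that $C_d$ has order $d$ ([17], Remark 5). In growing dimension, sharp thresholds are known for the measure of one particular convex set, the hull of the whole sample (see [5]). The supremum over all convex sets is a different problem.

The main result is Theorem 6.1. It says that if the coordinates are independent with a common density $f$, regular in the sense of Section 3, and if $d\to\infty$ with $\log n=o(d^2)$, then

$$Z_n/n\sim2\Phi(r)-1,\qquad r=c(f)\sqrt d\,n^{-2/d}, \tag{1.2}$$

where $\Phi$ is the standard normal distribution function. If $r$ stays bounded, then also

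$$D_n^*/n\sim\Phi(2r)-\tfrac12 . \tag{1.3}$$

In this range the optimal discrepancy is therefore determined to within a factor $1+o(1)$. Independent points are asymptotically optimal if $r\to0$, and are not if $r$ has a positive finite limit.

The second section reduces the three processes to one geometric quantity, and the third defines $c(f)$. The fourth proves the inequality for caps on which the sharp upper bounds depend. The fifth applies it to product distributions, and the sixth proves the main result. The final section proves the conjecture of [17], together with a lower bound valid for all log-concave distributions.

Volume is written $|K|$, the support function $h_K$, and the polar body $K^\circ$. Half-spaces are closed unless otherwise stated. Positive constants $C,c$ are absolute, except in Sections 5 and 6, where they may depend on the parameters held fixed as $d\to\infty$. Outer expectations are used if $D_n$ is not measurable.

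**2. The wet part.** For $A\in\mathcal C$ and $\delta>0$, let $A_\delta$ be the set of $x$ such that $F(A\cap H)\ge\delta$ for every half-space $H$ containing $x$. This set is closed and convex. Following Bárány and Larman [3], we call $A\setminus A_\delta$ the wet part of $A$, and we put

$$W(\delta)=\sup_{A\in\mathcal C}F(A\setminus A_\delta). \tag{2.1}$$

For a single set, the relation of the wet part to random hulls and nets is known; see [2]. To treat all sets at once we add a greedy construction in the manner of Kleitman and Winston [15].

LEMMA 2.1. *Let $1/n\le\delta\le\frac12$, and let $F'_n$ be the empirical measure of $n$ independent points from any distribution $F'$. There is a variable $\rho$ with $E\rho\le Cd^2(n\delta)^{-1/2}\log n$ such that, for all $A\in\mathcal C$,*

$$F'(A_\delta)-\rho\le F_n'(A)\le\sup\{F'(Q):Q\in\mathcal C,\ Q_\delta\subset A\}+\rho. \tag{2.2}$$

*Here $A_\delta$ and $Q_\delta$ are still defined by $F$.*

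PROOF. By the $\varepsilon$-net theorem [4], $A$ contains a set of at most $m=Cd\delta^{-1}\log(1/\delta)$ points which meets every half-space $H$ with $F(A\cap H)\ge\delta$. By separation, its hull $\Pi$ satisfies $A_\delta\subset\Pi\subset A$.

Next let $A'$ be the hull of the sample points in $A$, and start with $Q=R^d$. As long as some half-space $H$ disjoint from $A'$ has $F(Q\cap H)\ge\delta$, replace $Q$ by $Q\setminus H$. This stops within $1/\delta$ steps, and then $Q_\delta\subset A'\subset Q$.

Hence $F'_n(\Pi)\le F'_n(A)\le F'_n(Q)$. Polytopes with at most $m$ vertices have Vapnik–Chervonenkis dimension $O(d^2m\log m)$ [16], and intersections of $m$ open half-spaces have dimension $O(dm\log m)$ [4]. Let $\rho$ be the supremum of $|F_n'-F'|$ over these two classes. For a class of dimension $v$ such a supremum has mean at most $C\sqrt{v/n}$ [8], and the lemma follows. ∎

THEOREM 2.2. *For every distribution $F$ on $R^d$,*

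$$EZ_n/n\ge(1-n\delta)W(\delta)\qquad(\delta>0), \tag{2.3}$$

$$EZ_n/n\le W(\delta)+Cd^2(n\delta)^{-1/2}\log n\qquad(1/n\le\delta\le\tfrac12). \tag{2.4}$$

PROOF. Fix $A$, and let $A^{(j)}$ be the hull of $A\cap\{X_1,\dots,X_j\}$. The sets $A$ and $A^{(n)}$ contain the same sample points. Also, those sample points in $A$ which lie outside the hull of the other sample points in $A$ form a shattered set. Consequently

$$ED_n/n\ge EF(A\setminus A^{(n)}),\qquad Ek_n/n\ge EF(A\setminus A^{(n-1)}). \tag{2.5}$$

A point of $A\setminus A_\delta$ belongs to $A^{(n)}$ with probability at most $n\delta$. This proves (2.3).

For $D_n$, (2.4) follows from Lemma 2.1 with $F'=F$. It remains to treat $\log_2\Delta_n$. Let $I$ be a nonempty intersection of the sample with a convex set. For a sample point $y\notin I$, let $z$ be the point of the hull of $I$ nearest to $y$, and put $H_y=\{x:(x-y)\cdot(y-z)\ge0\}$. This half-space misses $I$. By Carathéodory's theorem it is determined by at most $d+2$ sample points.

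Run the greedy construction with the half-spaces $H_y$ only. The resulting $Q$ contains $I$, and every sample point in $Q_\delta$ belongs to $I$. So $I$ is determined by $Q$ and by a subset of the sample points in $Q\setminus Q_\delta$.

The set $Q$ is described by at most $l=(d+2)/\delta$ indices, and there are at most $(n+1)^l$ descriptions. For a fixed description, the points not used in it are independent of $Q$. Hoeffding's inequality, maximized over descriptions, now gives

$$E\log_2\Delta_n\le1+l\log_2(n+1)+l+nW(\delta)+\sqrt{nl\log(n+1)}.$$

This implies (2.4) when its last term is at most 1, and otherwise (2.4) is trivial. ∎

In fixed dimension it follows that $EZ_n/n\to W(0+)$ for all three processes. The equality of the two combinatorial limits is known for general classes ([24], Chapter 3). What matters below is that the error in (2.4) is only polynomial in $d$.

**3. The constant $c(f)$.** Let $f$ be a bounded density with finite fourth moment, smooth and positive on an open interval $J$ and zero elsewhere. We call $f$ *regular* if there is an increasing smooth diffeomorphism $g:R\to J$ such that

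R$_1$. $g'$ is bounded, and each derivative of positive order of $\log g'$ and of $\log f\circ g$ is bounded;

R$_2$. the density $q=(f\circ g)g'$ satisfies $\int q^{1/2}<\infty$.

For the uniform density one may take $g(\xi)=(1+e^{-\xi})^{-1}$, and for the exponential $g(\xi)=\log(1+e^\xi)$. For the normal one may take the solution of $g'=(1+g^2)^{-1/2}$, $g(0)=0$.

For a function $u$ on $J$, the mean $Eu$, the $L^2$ norm $\|u\|$, and the standard deviation $\operatorname{sd}u$ refer to $f$. We also write $\operatorname{GM}(u)=\exp E\log u$ and $h(f)=-E\log f$. Let $\mathcal V$ be the class of $C^2$ functions $\varphi$ on $R$ for which $\varphi''$ is uniformly continuous and lies between two positive constants. Define

$$\Gamma=\sup_{\varphi\in\mathcal V}\frac{\operatorname{GM}(\varphi'')}{\operatorname{sd}\varphi},\qquad c(f)=\frac{e^{2h(f)}}{8\pi e}\,\Gamma. \tag{3.1}$$

The upper bounds require a dual formula. Put $a_0=(g'\circ g^{-1})^2$. Let $\mathcal A$ be the convex cone of smooth positive functions $a$ on $J$ for which $a/a_0$ is constant near each end of $J$. For $a\in\mathcal A$, a solution of $g'=\sqrt{a\circ g}$ agrees near $\pm\infty$ with affine reparametrizations of the original $g$. It therefore also satisfies R$_1$ and R$_2$. Once $a$ is chosen, $g$ and $q$ will refer to this solution.

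The functions $\log f$ and $\log a$ are bounded above, so by R$_2$ both are integrable, and

$$\int q\log q=-h(f)+\tfrac12E\log a. \tag{3.2}$$

Put $\psi_a=(af)''/f$. A change of variables gives

$$\psi_a\circ g=(q\ell)'/q,\qquad \ell=q'/q+g''/g'. \tag{3.3}$$

In particular $\psi_a$ is bounded and has mean zero.

LEMMA 3.1. *For regular $f$ one has $0<\Gamma<\infty$ and $\Gamma=\inf_{a\in\mathcal A}\|\psi_a\|/\operatorname{GM}(a)$.*

PROOF. Call the infimum $\Gamma'$. Jensen's inequality and two integrations by parts give

$$\operatorname{GM}(a)\operatorname{GM}(\varphi'')\le Ea\varphi''=E\psi_a\varphi\le\|\psi_a\|\operatorname{sd}\varphi. \tag{3.4}$$

The boundary terms $qg'\varphi'(g)$ and $q\ell\varphi(g)$ are integrable on $R$, so they vanish along suitable sequences. Hence $0<\Gamma\le\Gamma'<\infty$.

For the converse consider $I(a)=\frac12\|\psi_a\|^2-E\log a$. Optimizing over multiples of $a$ shows that $\inf I=\frac12+\log\Gamma'$. There is a minimizing sequence with $\|\psi_{a_j}\|=1$ and $\operatorname{GM}(a_j)\to1/\Gamma'$. As $i,j\to\infty$,

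$$\tfrac18\|\psi_{a_i}-\psi_{a_j}\|^2+E\log\cosh\big(\tfrac12\log(a_i/a_j)\big)=\tfrac12I(a_i)+\tfrac12I(a_j)-I\big(\tfrac12(a_i+a_j)\big)\to0.$$

So $\psi_{a_j}\to\psi$ in $L^2$ and $\log a_j\to\log a$ in $L^1$, for some functions with $\|\psi\|=1$ and $\operatorname{GM}(a)=1/\Gamma'$.

Let $u\ge0$ be smooth with compact support in $J$, and let $s>0$. Since $a_j+su\in\mathcal A$, minimality and Fatou's lemma give

$$E\log(1+su/a)\le s\int\psi\,(uf)''+O(s^2).$$

Dividing by $s$ and letting $s\to0$ shows that $\psi''\ge1/a$ as distributions on $J$. Thus $\psi$ is convex.

Take a compact interval $J'\subset J$ and continue $\psi$ outside it by tangent lines. Mollify this function and add $\eta x^2/2$, where $\eta>0$. The result $\varphi$ belongs to $\mathcal V$. As the width of the mollifier tends to zero, Fatou's lemma gives

$$\liminf E\log\varphi''\ge-E(1_{J'}\log a)+(1-E1_{J'})\log\eta.$$

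As $J'\uparrow J$, the continuations increase to $\psi$ and converge in $L^2$. Letting finally $\eta\to0$ yields $\Gamma\ge1/\operatorname{GM}(a)=\Gamma'$. ∎

For the normal density $E\varphi''=E(x^2-1)\varphi\le\sqrt2\operatorname{sd}\varphi$, with equality for $\varphi=x^2$. Hence $c(f)=1/\sqrt8$. For the uniform density, the choices $a=x^2(1-x)^2$ and $\varphi=-\log(x(1-x))$, approximated as above, give $0.61<c(f)<0.72$.

**4. An inequality for caps.** A cap of height $\varepsilon$ in the unit ball has relative volume roughly $(2\varepsilon)^{d/2}$. We need a corresponding statement, with the same constant 2, for most points of any large convex subset of a ball.

THEOREM 4.1. *Let $K$ be a convex body contained in a ball $B$ with center $0$. Suppose that $|K\cap H|\ge\alpha|B|>0$ for every half-space $H$ containing $0$. For $0<\varepsilon\le\frac14$ and $v>0$, let $N$ be the set of $x\in K$ such that $(1-\varepsilon)x$ lies in a half-space $H$ with $|K\cap H|\le v$. Then*

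$$|N|\le e^2d\,\alpha^{-1}e^{3d\sqrt\varepsilon}\,(2\varepsilon)^{-d/2}\,v. \tag{4.1}$$

The proof adds to each point a normal vector. This device is used with the Santaló inequality by Naszódi, Nazarov and Ryabogin [20], and appears as Minty's parametrization in [7]. Covering arguments as in [20] lose a factor $C^d$, which would change the constant in (1.2). The next lemma avoids this loss.

LEMMA 4.2. *Let $(X,P)$ be a bounded random pair in $R^d\times R^d$, let $\Lambda(p)=\log Ee^{p\cdot X}$, and let $G$ be an independent standard normal vector. Put $Y=\frac12(X+P)+G/\sqrt2$. For every probability density $\omega$ with $\log\omega(Y)$ integrable,*

$$E[P\cdot X-\Lambda(P)]\le-E\log\omega(Y)-\tfrac d2\log2\pi. \tag{4.2}$$

PROOF. Define

$$u_1(w)=Ee^{|P|^2/2-\Lambda(P)-|w-P|^2},\qquad u_2(w)=Ee^{|X|^2/2-|w-X|^2}.$$

If $X'$ is a copy of $X$ independent of $P$, then

$$\int u_1u_2=(\pi/2)^{d/2}Ee^{P\cdot X'-\Lambda(P)}=(\pi/2)^{d/2}.$$

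On the other hand, the Schwarz inequality for the joint law of $(X,P)$ gives

$$\sqrt{u_1u_2}(w)\ge E\exp\big\{\tfrac12[P\cdot X-\Lambda(P)]-|w-\tfrac12(X+P)|^2\big\}.$$

Therefore

$$(\pi/2)^{d/4}\ge\int\sqrt{u_1u_2\omega}\ge\pi^{d/2}E\exp\tfrac12[P\cdot X-\Lambda(P)+\log\omega(Y)].$$

Jensen's inequality completes the proof. ∎

PROOF OF THEOREM 4.1. Take $B$ to be the unit ball. We may assume $|K|>e\sqrt d\,v$, since otherwise (4.1) is trivial.

Meyer and Pajor [18] proved that a hyperplane dividing $|K|$ in positive proportions $\lambda,1-\lambda$ contains an interior point $z$ of $K$ with $|K||(K-z)^\circ|\le|B|^2/(4\lambda(1-\lambda))$. The function $z\mapsto|(K-z)^\circ|$ is convex, so on some hyperplane through $0$ it is least at $0$ (compare [19]). It follows that

$$|K^\circ|\le|B|/\alpha\le(2\pi e/d)^{d/2}/\alpha. \tag{4.3}$$

We next pass from caps to Laplace transforms, by a comparison of the kind found in [12]. Let $x\in N$ and $z=(1-\varepsilon)x$, an interior point of $K$. For some unit vector $\theta$, the function $V(w)=|\{y\in K:\theta\cdot(y-z)\ge-w\}|$ has $0<V(0)\le v$. By the Brunn–Minkowski inequality $V^{1/d}$ is concave where it is positive. With $t=V'(0)/V(0)>0$ we thus have $V(w)\le v(1+tw/d)_+^d$. Hence $p=t\theta$ satisfies

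$$h_K(p)\le p\cdot z+d,\qquad\int_Ke^{p\cdot(y-z)}dy\le e\sqrt d\,v. \tag{4.4}$$

Indeed, the integral equals $t\int e^{-tw}V(w)\,dw\le ve^dd!/d^d$.

Let $N_j$ be the compact set of $x\in K$ for which (4.4) holds with some $|p|\le j$. It suffices to bound $|N_j|$ when this is positive. Let $X$ be uniform on $N_j$, and let $P$ be the lexicographically least such $p$ for $X$. Our assumption on $|K|$ excludes $P=0$, so $s=Eh_K(P)>0$. The first inequality of (4.4) gives $EP\cdot X\ge s-\frac43d$. The second then gives

$$E[P\cdot X-\Lambda(P)]\ge\varepsilon\big(s-\tfrac43d\big)+\log\frac{|N_j|}{e\sqrt d\,v}. \tag{4.5}$$

Apply Lemma 4.2 to $(\sqrt sX,P/\sqrt s)$, which leaves the left side of (4.5) unchanged. Since $h_K(w)\le|w|$, we have $Eh_K(Y)\le R:=\sqrt s+\sqrt d$. Choose

$$\omega(w)=\frac{\exp(-d\,h_K(w)/R)}{d!\,|K^\circ|\,(R/d)^d}.$$

Then $-E\log\omega(Y)\le\log(e\sqrt d\,|K^\circ|R^d)$. Writing $s=du^2$ with $u>0$, we get from (4.2), (4.3) and (4.5)

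$$\log\frac{|N_j|}v\le\log\frac{e^2d}\alpha+d\big[\tfrac12+\log(1+u)-\varepsilon u^2+\tfrac43\varepsilon\big].$$

Now use $\log w\le w-1$ at $w=\sqrt{2\varepsilon}(1+u)$, together with $\sqrt{2\varepsilon}\,u-\varepsilon u^2\le\frac12$. The bracket is at most $-\frac12\log(2\varepsilon)+3\sqrt\varepsilon$, which proves (4.1). ∎

**5. Contraction of a product distribution.** Here $F$ is the product of $d$ copies of a regular density $f$. We write $F$ as a mixture of nearly normal distributions and contract each one toward its mean. Theorem 4.1 will show that this carries nearly all the mass of any convex set $A$ into $A_\delta$.

Fix $a\in\mathcal A$ and $0<\kappa<1$. Fix also a symmetric density $\nu$ of variance 1 and entropy at least $\frac12\log(2\pi e)-\kappa$, such that $\sqrt\nu$ is smooth and vanishes outside some interval $[-L,L]$.

We begin in one dimension. Let $\xi$ and $\zeta$ be independent with densities $q$ and $\nu$. For $\sigma>0$ put

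$$X=g(\xi),\quad Y=\xi+\sigma\zeta,\quad m(y)=E(X\mid Y=y),\quad s(y)=\sigma g'(y),\quad U=\frac{X-m(Y)}{s(Y)}.$$

Let $\nu_y$ be the density of $U$ given $Y=y$, and let $f_t$ be the density of $m(Y)+e^{-t}s(Y)U$. Thus $f_0=f$.

LEMMA 5.1. *For small $\sigma$, each $\nu_y$ has mean zero and vanishes outside $[-L-1,L+1]$. As $\sigma\to0$, $\sqrt{\nu_y}\to\sqrt\nu$ in $C^2$, uniformly in $y$. For small fixed $\sigma$ and $t\to0$, $f_t$ vanishes off $J$ and*

$$f_t/f=1+t\chi+O(t^2) \tag{5.1}$$

*uniformly on $J$. As $\sigma\to0$, $\chi=-\sigma^2\psi_a+O(\sigma^3)$ uniformly on $J$.*

PROOF. Given $Y=y$, the variable $z=(\xi-y)/\sigma$ has density proportional to $\nu(z)q(y+\sigma z)/q(y)$. By R$_1$,

$$q(y+\sigma z)/q(y)\to1,\qquad (g(y+\sigma z)-g(y))/s(y)\to z,$$

together with all derivatives in $z$, uniformly in $y$ and bounded $z$. This proves the assertions about $\nu_y$. It also shows that, for small $\sigma$,

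$$m(y)+s(y)[-L-2,L+2]\subset g\big([y-(L+3)\sigma,\ y+(L+3)\sigma]\big). \tag{5.2}$$

If $p$ is the density of $Y$, then

$$f_t(x)=\int p(y)\,\frac{e^t}{s(y)}\,\nu_y\Big(e^t\,\frac{x-m(y)}{s(y)}\Big)dy.$$

By (5.2), for small $|t|$ this vanishes off $J$. For $x=g(\xi)$ only $|y-\xi|\le(L+3)\sigma$ contributes, and there $p(y)/s(y)\le Cf(x)/\sigma$. So the first two $t$-derivatives of $f_t(x)$ are $O(f(x))$.

The first derivative at $t=0$ is $-(fb)'$, where $b(x)=E(m(Y)-X\mid X=x)$. This proves (5.1), with $\chi\circ g=-(q\beta)'/q$ and

$$\beta(\xi)=\frac{b(g(\xi))}{g'(\xi)}=\int\nu(z)\,\frac{\int\nu(z')\,q(\xi+\sigma z+\sigma z')\,[g(\xi+\sigma z+\sigma z')-g(\xi)]\,dz'}{g'(\xi)\int\nu(z')\,q(\xi+\sigma z+\sigma z')\,dz'}\,dz.$$

By R$_1$, all partial derivatives of this expression in $(\xi,\sigma)$ are bounded for $|\sigma|\le1$. The fraction under the integral has the expansion

$$\sigma z+\sigma^2\big[q'/q+(z^2+1)g''/(2g')\big]+O(\sigma^3).$$

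Hence $\beta=\sigma^2\ell+O(\sigma^3)$ and $\beta'=\sigma^2\ell'+O(\sigma^3)$. The last assertion now follows from (3.3). ∎

Let $F_t$ be the product of $d$ copies of $f_t$. Write $\operatorname{TV}$ for total variation distance, the largest difference of the probabilities of a set.

LEMMA 5.2. *Let $\sigma$ be small and fixed. If $d\to\infty$ and $0\ne t=O(d^{-1/2})$, then*

$$\operatorname{TV}(F_t,F)\sim2\Phi\big(\tfrac12|t|\sqrt d\,\|\chi\|\big)-1. \tag{5.3}$$

PROOF. The likelihood ratio is $\mathcal L=\prod(1+t\chi_t(x_i))$, where $E\chi_t=0$ and $\chi_t\to\chi\neq 0$ uniformly. We may suppose that $|t|\sqrt d\|\chi\|\to\tau$. If $\tau>0$, then $\log\mathcal L$ is asymptotically normal with mean $-\tau^2/2$ and variance $\tau^2$. So the distance $E(1-\mathcal L)_+$ tends to $2\Phi(\tau/2)-1$. If $\tau=0$, then $\mathcal L-1-t\sum\chi_t(x_i)$ has $L^2$ norm $O(t^2d)$. So $\frac12E|\mathcal L-1|\sim|t|\sqrt d\|\chi\|/\sqrt{2\pi}$, which is again (5.3). ∎

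PROPOSITION 5.3. *Let $\sigma$ be small and fixed. Let $d\to\infty$, with $\varepsilon>0$, $\varepsilon+|t|=O(d^{-1/2})$ and $\log(1/\varepsilon)=o(d)$. Put*

$$\delta=\big(4\pi e\,\sigma^2\varepsilon\,e^{-2h(f)}\operatorname{GM}(a)\big)^{d/2}e^{-16\kappa d}. \tag{5.4}$$

*Then, uniformly in $A\in\mathcal C$,*

$$F_t(A)\le F_{t+\varepsilon}(A_\delta)+o(\varepsilon\sqrt d). \tag{5.5}$$

PROOF. Perform the construction independently in each coordinate, so that $Y$ and $U$ are now vectors. For small $\sigma$ we have $|\log q(Y_i)-\log q(\xi_i)|\le\kappa$. By R$_2$ and Chernoff's bound, outside an event of probability $e^{-cd}$,

$$\sum\log q(Y_i)\ge d\Big(\int q\log q-2\kappa\Big).$$

Condition on such a value $Y=y$. Pass to the coordinates $u_i=(x_i-m(y_i))/s(y_i)$, keeping the names $F$, $A$, $A_\delta$. By (5.2) and R$_1$, if $\sigma$ is small, the density of $F$ on the cube $\Omega=[-L-2,L+2]^d$ is at least

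$$e^{-\kappa d}\prod\sigma q(y_i)\ge\sigma^d\exp d\Big(\int q\log q-3\kappa\Big). \tag{5.6}$$

Let $V=e^{-t}U$. Since $e^{-cd}=o(\varepsilon)$, it is enough to prove for the conditional probabilities that

$$\Pr(V\in A)\le\Pr(e^{-\varepsilon}V\in A_\delta)+o(\varepsilon\sqrt d), \tag{5.7}$$

uniformly in $y$ and $A$.

Let $B$ be the ball of radius $e^\kappa\sqrt d$ about $0$. For large $d$,

$$(2\pi e)^{d/2}\le|B|\le(2\pi e)^{d/2}e^{\kappa d}.$$

Let $T$ be the set of points of $\Omega\cap B$ at which the density of $V$ is at most $e^{5\kappa d}/|B|$. For small $\sigma$, each $\nu_{y_i}$ has variance at most $1+\kappa$ and entropy at least $\frac12\log(2\pi e)-2\kappa$. The variables $U_i^2$ and $\log\nu_{y_i}(U_i)$ are uniformly bounded above and have uniformly bounded variances. Bernstein's one-sided inequality therefore gives $\Pr(V\notin T)\le e^{-cd}$.

If $\Pr(V\in A\cap T)\le\varepsilon$, then (5.7) holds. Otherwise the centerpoint theorem provides a point $b$ such that

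$$\Pr(V\in A\cap T\cap H)\ge\varepsilon/(d+1)\quad\text{for every half-space }H\ni b. \tag{5.8}$$

Taking $H=\{u:b\cdot u\ge|b|^2\}$ and using Hoeffding's inequality, we find

$$|b|^2\le2(L+2)^2\log((d+1)/\varepsilon)=o(d). \tag{5.9}$$

Let $K$ be the closure of $A\cap\Omega\cap B$. By (5.9), it lies in a ball about $b$ of volume $e^{o(d)}|B|$. By (5.8) and the definition of $T$, Theorem 4.1 applies with origin $b$ and $\alpha=e^{-6\kappa d}$. We use it with $\varepsilon'=1-e^{-\varepsilon}$ in place of $\varepsilon$, and with

$$v=(2\varepsilon)^{d/2}e^{-13\kappa d}|B|.$$

For large $d$ the exceptional set has $|N|\le e^{-6\kappa d}|B|$. Hence $\Pr(V\in N\cap T)\le e^{-\kappa d}$.

If $V\in(A\cap T)\setminus N$, then every half-space containing $V'=e^{-\varepsilon}V+\varepsilon'b$ meets $K$ in volume at least $v$. By (5.6) and (3.2), it meets $A$ in $F$-measure at least $\delta$. Thus

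$$\Pr(V\in A)\le\Pr(V'\in A_\delta)+2e^{-cd}.$$

Finally, $V'$ is a translate of $e^{-\varepsilon}V$. Squared Hellinger distance is subadditive over independent coordinates, and the functions $\sqrt{\nu_{y_i}}$ have uniformly bounded derivatives and supports. So the translation changes the law by at most $C\varepsilon|b|$ in total variation. By (5.9) this is $o(\varepsilon\sqrt d)$, and (5.7) follows. ∎

**6. The limits for convex sets.** We can now prove the main result.

THEOREM 6.1. *Let $F$ be the product of $d$ copies of a fixed regular density $f$. Let $d\to\infty$, let $n=n(d)\ge1$ satisfy $\log n=o(d^2)$, and put $r=c(f)\sqrt d\,n^{-2/d}$. Then each of*

$$\frac{D_n}{n(2\Phi(r)-1)},\qquad\frac{k_n}{n(2\Phi(r)-1)},\qquad\frac{\log_2\Delta_n}{n(2\Phi(r)-1)} \tag{6.1}$$

*converges to 1 in mean. If $r$ stays bounded, then also*

$$D_n^*\sim n\big(\Phi(2r)-\tfrac12\big). \tag{6.2}$$

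PROOF. By passing to subsequences we may suppose that $r$ is bounded or tends to infinity. The hypothesis on $n$ ensures that terms of order $e^{-cd}$ are $o(\min(r,1))$.

*Lower bounds.* These adapt the arguments of Schmidt [21] and Elekes [9] from spheres to other level surfaces. Fix $\kappa>0$, $M>0$, and $\varphi\in\mathcal V$ with mean 0 and variance 1. Put

$$c_\varphi=\frac{e^{2h(f)}\operatorname{GM}(\varphi'')}{8\pi e},\qquad u=2\min\big(M,\ e^{-4\kappa}c_\varphi\sqrt d\,n^{-2/d}\big).$$

Let $S(x)=d^{-1/2}\sum\varphi(x_i)$ and $A(t)=\{S\le t\}$. Define

$$B(x,y)=\sum\beta(x_i,y_i),\qquad\beta(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y).$$

Let $T$ be the set where $\prod f(x_i)/\sqrt{\varphi''(x_i)}\le(8\pi ec_\varphi)^{-d/2}e^{\kappa d}$. The variable $\log(f/\sqrt{\varphi''})$ is bounded above and has mean $-\frac12\log(8\pi ec_\varphi)$. So $F(T^c)\le e^{-cd}$.

Since $\varphi\in\mathcal V$, as $\lambda\to\infty$ we have

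$$\int_R\sqrt{\varphi''(x)}\,e^{-\lambda\beta(x,y)}dx\sim\sqrt{2\pi/\lambda}$$

uniformly in $y\in R$. The same holds with $\beta(y,x)$. Take $\lambda=\sqrt d/(2u)$. For large $d$ and every $y\in R^d$ we obtain

$$F\{x\in T:B(x,y)\le u\sqrt d\}\le\Big(\frac{(1+o(1))e^{2\kappa}u}{2c_\varphi\sqrt d}\Big)^{d/2}\le\frac{e^{-\kappa d/2}}n, \tag{6.3}$$

and likewise with $B(y,x)$.

Now take any points $y^1,\dots,y^n$ and any $t$. Let $A^-$ be the hull of those points which lie in $A(t)$. If $x\in A^-$ and $S(x)>t-u$, then one of these points has $\nabla S(x)\cdot(y^j-x)\ge0$, and hence $B(y^j,x)\le u\sqrt d$. By (6.3),

$$F(A^-)\le F(A(t-u))+e^{-cd}. \tag{6.4}$$

Next let $A^+$ be the convex set of $x\in A(t+u)$ such that $\nabla S(y^j)\cdot(x-y^j)<0$ for all $y^j\notin A(t)$. Every $x\in A(t+u)\setminus A^+$ has $B(x,y^j)\le u\sqrt d$ for some $j$. Therefore

$$F(A^+)\ge F(A(t+u))-e^{-cd}. \tag{6.5}$$

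Every $y^j$ in $A^+$ is also in $A^-$, so one of these two sets has discrepancy at least $\frac n2(F(A^+)-F(A^-))$. Combining this with (6.4), (6.5) and (2.5), we get

$$D_n^*/n\ge\tfrac12F(t-u<S\le t+u)-e^{-cd},\qquad EZ_n/n\ge F(t-u<S\le t)-e^{-cd}. \tag{6.6}$$

For bounded $w>0$, the central limit theorem gives

$$\sup_tF(t-w<S\le t)\ge(1-o(1))(2\Phi(w/2)-1).$$

When $w\to0$, this follows by covering a short fixed interval about $0$ with intervals of length $w$. Now let $c_\varphi\to c(f)$, $\kappa\to0$ and $M\to\infty$. We conclude that

$$EZ_n/n\ge(1-o(1))(2\Phi(r)-1),\qquad D_n^*/n\ge(1-o(1))\big(\Phi(2r)-\tfrac12\big). \tag{6.7}$$

Since $Z_n\le n$, this settles the case $r\to\infty$.

*Upper bounds.* Let $r$ be bounded and fix $0<\kappa<1$. By Lemmas 3.1 and 5.1, we can choose $a$ and then $\sigma$ so that Section 5 applies and $\|\chi\|\le e^\kappa\sigma^2\Gamma\operatorname{GM}(a)$. Choose $\varepsilon$ so that (5.4) gives $\delta=e^{\kappa d}/n$. Then $\varepsilon\sqrt d$ is a constant multiple of $r$, so Proposition 5.3 is available. Moreover

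$$\tfrac12\varepsilon\sqrt d\,\|\chi\|\le r':=e^{35\kappa}r.$$

The errors in Lemma 2.1 and in (2.4) are $O(d^4e^{-\kappa d/2})=o(r)$. From (5.5) with $t=0$ and from (5.3),

$$W(\delta)\le\operatorname{TV}(F_\varepsilon,F)+o(r)\le2\Phi(r')-1+o(r).$$

As $\kappa$ is arbitrary, (2.4) and (6.7) show that the ratios (6.1) have means tending to 1. Changing one sample point changes $Z_n$ by at most 1, so $\operatorname{Var}Z_n\le n$. Since $n\ge(c\sqrt d)^{d/2}$, we have $\sqrt n=o(nr)$. Convergence in mean follows.

For (6.2), draw the points from $F'=\frac12(F_\varepsilon+F_{-\varepsilon})$, and choose an outcome for which $\rho=o(r)$ in Lemma 2.1. By (5.5) with $t=0$ and $t=-2\varepsilon$,

$$F'(A_\delta)\ge\tfrac12\big(F(A)+F_{-2\varepsilon}(A)\big)-o(r).$$

If $Q_\delta\subset A$, then (5.5) with $t=\pm\varepsilon$ gives

$$F'(Q)\le\tfrac12\big(F(A)+F_{2\varepsilon}(A)\big)+o(r).$$

Inserting these in (2.2) and using (5.3), we obtain

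$$D_n^*/n\le\tfrac12\max_\pm\operatorname{TV}(F_{\pm2\varepsilon},F)+o(r)\le\Phi(2r')-\tfrac12+o(r).$$

Letting $\kappa\to0$ completes the proof. ∎

The points just constructed lie in $J^d$, so for the uniform density they lie in the unit cube. The lower bound (6.7) holds for unbounded $r$ as well, and inversion gives the number of points needed for a prescribed accuracy.

COROLLARY 6.2. *For $F$ as in Theorem 6.1 and fixed $0<\eta<\frac12$, the least $n$ with $D_n^*\le\eta n$ is*

$$\left(\frac{(2c(f)+o(1))\sqrt d}{\Phi^{-1}(\frac12+\eta)}\right)^{d/2}\qquad(d\to\infty).$$

**7. Log-concave distributions.** Without independence of the coordinates, the factor $\sqrt d$ can be exceeded. For the uniform distribution on a ball and large $n$ it becomes $d$ ([17], Remark 5). We show that these are the extremes among log-concave distributions. The constants here are not exact, but there is no restriction on $n$.

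THEOREM 7.1. *There are absolute constants $c,C>0$ such that, for every log-concave density on $R^d$ and every $n\ge1$,*

$$c\min\big(1,\sqrt d\,n^{-2/(d+1)}\big)\le EZ_n/n\le Cd\,n^{-2/(d+1)}. \tag{7.1}$$

*Here $d\ge2$ for $k_n$ and $\log_2\Delta_n$, and $d\ge4$ for $D_n$.*

Write $K[\lambda]$ for the dilate of $K$ by the factor $\lambda$ about its centroid. We use the following theorem of Arya, da Fonseca and Mount [1]:

*For $0<t\le1$, every convex body $K\subset R^d$ is covered by at most $C^dt^{-(d-1)/2}$ sets $z+S$, where each $S=-S$ is a convex body and $z+2S\subset K[1+t]$.*

Applying this at successive scales gives an entropy bound with no logarithmic factor.

LEMMA 7.2. *Let $L\subset R^d$ be a convex body, $d\ge2$, and $0<\alpha,\varepsilon<1$. The convex bodies $K\subset L$ with $|K|\ge\alpha|L|$ can be divided into at most*

$$\exp\big\{C^d\big(\varepsilon^{-(d-1)/2}+\log(1/\alpha)\big)\big\}$$

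*families, so that $K'[1-\varepsilon]\subset K\subset K'[1+\varepsilon]$ whenever $K,K'$ are in the same family.*

PROOF. By John's theorem we may assume that $L$ lies between the balls of radii 1 and $d$ about $0$. Let $w_K$ be the support function of $K$ about its centroid, regarded as a function on the unit sphere. Every $K$ under consideration has all widths at least $\alpha d^{-d}$. Hence $w_K\ge\tau:=\alpha d^{-d}/(d+1)$.

First cover $K$ with $t=1/40$. If $x\in K\cap(z+S)$, then both $z$ and $2x-z$ lie in $K[1+t]$. It follows that the hull of the centers $z$ has support function within $w_K/40$ of $h_K$. Round the centers and the centroid to a fixed grid, with errors at most $\tau/40$, and classify the bodies by the rounded data. There are at most $\exp\{C^d\log(2/\alpha)\}$ classes. Within a class,

$$|h_K-h_{K'}|\le\tfrac1{20}(w_K+w_{K'}),\qquad|w_K-w_{K'}|\le\tfrac3{40}(w_K+w_{K'}).$$

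Put $w=\frac12w_{K_0}$ for one member $K_0$ of the class. Then throughout the class $w\le w_K\le4w$ and $|h_K-h_{K'}|\le w$.

Now suppose that $|h_K-h_{K'}|\le tw$ throughout some subfamily, where $t\le1$. Choose a member $K^*$. All members lie in $K^*[1+t]$, and we apply the covering theorem to this body. The doubled sets $z+2S$ lie in $K^*[(1+t)^2]$, so their support functions are at most $h_K+13tw$ for every member $K$.

Divide each $z+S$ into at most $105^d$ cells, each contained in a translate of $S/52$. If $x\in K$ and $x'\in K'$ share a cell, then $x+26(x'-x)\in z+2S$. Consequently, for all unit $\theta$,

$$\theta\cdot x'\le\tfrac{25}{26}h_K(\theta)+\tfrac1{26}\big(h_K(\theta)+13tw(\theta)\big)=h_K(\theta)+\tfrac12tw(\theta).$$

So members meeting exactly the same cells satisfy $|h_K-h_{K'}|\le\frac12tw$. This splits the subfamily into at most $\exp(C^dt^{-(d-1)/2})$ parts. Repeating for $t=1,\frac12,\frac14,\dots$ while $t>\varepsilon$, and summing the exponents, proves the lemma. ∎

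A *bracket* is a pair of sets $A'\subset A''$. It covers the sets lying between them, and its size is $F(A''\setminus A')$. Let $\mathcal N(\eta)$ be the least number of brackets of size at most $\eta$ which cover $\mathcal C$.

LEMMA 7.3. *For a log-concave density on $R^d$, $d\ge2$, and $0<\eta\le1$,*

$$\log\mathcal N(\eta)\le C^d(d/\eta)^{(d-1)/2}. \tag{7.2}$$

PROOF. Take the density $p$ upper semicontinuous, with its maximum $M$ at $0$. Put $L_0=\emptyset$ and $L_j=\{p\ge Me^{-20jd}\}$ for $j\ge1$. Log-concavity gives $L_j\subset20j\{p\ge Me^{-d}\}$. Hence

$$M|L_j|\le(20ej)^d\quad(j\ge1),\qquad|L_j|\sup_{L_j\setminus L_{j-1}}p\le4^{-j}\quad(j\ge2). \tag{7.3}$$

Let $0<\varepsilon\le1/(4d)$ and $\varepsilon_j=2^j\varepsilon$, and let $m$ be the last index with $\varepsilon_m\le1/(2d)$. For $j\le m$, apply Lemma 7.2 to $L_j$ with parameters $\varepsilon_j$ and $\alpha_j=(20e)^{-d}\varepsilon_j$. Choose a representative $K^*$ of each family.

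Given $A\in\mathcal C$, we bracket it separately on each ring $L_j\setminus L_{j-1}$. Let $K$ be the closure of $A\cap L_j$. If $|K|\ge\alpha_j|L_j|$, use the interior of $K^*[1-\varepsilon_j]$ and the set $K^*[1+\varepsilon_j]$. Otherwise enlarge $K$ within $L_j$ to a convex body of volume $\alpha_j|L_j|$, and use $\emptyset$ and the corresponding $K^*[1+\varepsilon_j]$. In the first case the difference has volume at most $Cd\varepsilon_j|L_j|$, and in the second at most $C\alpha_j|L_j|$.

By (7.3), the size on the $j$th ring is at most $Cd\varepsilon2^{-j}$ for $j\ge2$. For $j=1$ it is at most $C\varepsilon$ in the second case. In the first case let $b\in L_1$ be the centroid of $K^*$, and let $\lambda=(1+\varepsilon_1)/(1-\varepsilon_1)$. By log-concavity,

$$p(b+\lambda(x-b))\le p(x)\big(p(x)/p(b)\big)^{\lambda-1}\le p(x)e^{20d(\lambda-1)}.$$

So the size is at most $e^{21d(\lambda-1)}-1\le Cd\varepsilon$. Outside $L_m$ we use the trivial bracket, whose size is at most $\sum_{j>m}4^{-j}\le4d\varepsilon$.

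The combined bracket has size at most $Cd\varepsilon$. The logarithm of the number of combinations is at most $C^d\sum_j\varepsilon_j^{-(d-1)/2}$. Taking $\varepsilon=\eta/(Cd)$ gives (7.2). ∎

PROOF OF THEOREM 7.1. Let $\eta=C_1dn^{-2/(d+1)}$, which we may assume is less than 1. If $C_1$ is a large absolute constant, the right side of (7.2) is at most $\eta n/3$. A bracket whose difference contains $j$ sample points accounts for at most $2^j$ subsets of the sample. So $E\Delta_n\le\mathcal N(\eta)(1+\eta)^n$. This proves the upper bound for $\log_2\Delta_n$, and hence for $k_n$.

The bracketing inequality of [17], Lemma 1, gives, whenever $\log\mathcal N(\eta)\le\eta n/3$,

$$ED_n/n\le C\eta+Cn^{-1/2}\int_\eta^1\big(x^{-1}\log\mathcal N(x)\big)^{1/2}dx.$$

For $d\ge4$, (7.2) bounds the integral by $4\eta\sqrt n/(d-3)$. The upper bound for $D_n$ follows.

For the lower bound we use thin shells, as was done for affine surface area in [10]. By affine invariance we may suppose that $F$ has mean zero and identity covariance. The slicing and thin-shell theorems of Klartag and Lehec [13, 14] then say that

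$$\sup p\le C^d,\qquad E(|X_1|-\sqrt d)^2\le C.$$

Thus for each $0<u\le1$ there is a shell $\{R-u<|x|\le R\}$, with $u\le R\le C\sqrt d$, whose measure is at least $cu$. Each point of this shell lies in a cap of height $u$ of the ball of radius $R$. Such a cap is contained in a cylinder of height $u$ and radius $\sqrt{2Ru}$. Its measure is therefore at most $(Cu/\sqrt d)^{(d+1)/2}$.

This is less than $1/(2n)$ when $u$ is a small absolute multiple of $\min(1,\sqrt d\,n^{-2/(d+1)})$. Then $W(1/(2n))\ge cu$, and (2.3) completes the proof. ∎

## REFERENCES

[1] ARYA, S., DA FONSECA, G. D. and MOUNT, D. M. (2024). Economical convex coverings and applications. *SIAM J. Comput.* **53** 1002–1038.

[2] BÁRÁNY, I., FRADELIZI, M., GOAOC, X., HUBARD, A. and ROTE, G. (2020). Random polytopes and the wet part for arbitrary probability distributions. *Ann. H. Lebesgue* **3** 701–715.

[3] BÁRÁNY, I. and LARMAN, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

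[4] BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D. and WARMUTH, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. Assoc. Comput. Mach.* **36** 929–965.

[5] BRAZITIKOS, S., GIANNOPOULOS, A. and PAFIS, M. (2022). Threshold for the expected measure of random polytopes. arXiv:2208.04177.

[6] BRONSHTEIN, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17** 393–398.

[7] CARLIER, G., PEGON, P. and TAMANINI, L. (2023). Convergence rate of general entropic optimal transport costs. *Calc. Var. Partial Differential Equations* **62**.

[8] DUDLEY, R. M. (2014). *Uniform Central Limit Theorems*, 2nd ed. Cambridge University Press.

[9] ELEKES, G. (1986). A geometric inequality and the complexity of computing volume. *Discrete Comput. Geom.* **1** 289–292.

[10] GILADI, O., HUANG, H., SCHÜTT, C. and WERNER, E. M. (2020). Constrained convex bodies with extremal affine surface areas. *J. Funct. Anal.* **279**.

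[11] KINGMAN, J. F. C. (1973). Subadditive ergodic theory. *Ann. Probability* **1** 883–909.

[12] KLARTAG, B. (2018). Isotropic constants and Mahler volumes. *Adv. Math.* **330** 74–108.

[13] KLARTAG, B. and LEHEC, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* **35**.

[14] KLARTAG, B. and LEHEC, J. (2025). Thin-shell bounds via parallel coupling. arXiv:2507.15495.

[15] KLEITMAN, D. J. and WINSTON, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* **41** 167–172.

[16] KUPAVSKII, A. (2020). The VC-dimension of $k$-vertex $d$-polytopes. *Combinatorica* **40** 869–874.

[17] KUR, G., DAGAN, Y. and RAKHLIN, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

[18] MEYER, M. and PAJOR, A. (1990). On the Blaschke–Santaló inequality. *Arch. Math. (Basel)* **55** 82–93.

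[19] MEYER, M. and WERNER, E. (1998). The Santaló-regions of a convex body. *Trans. Amer. Math. Soc.* **350** 4569–4591.

[20] NASZÓDI, M., NAZAROV, F. and RYABOGIN, D. (2020). Fine approximation of convex bodies by polytopes. *Amer. J. Math.* **142** 809–820.

[21] SCHMIDT, W. M. (1975). Irregularities of distribution IX. *Acta Arith.* **27** 385–396.

[22] STEELE, J. M. (1978). Empirical discrepancies and subadditive processes. *Ann. Probability* **6** 118–127.

[23] STUTE, W. (1977). Convergence rates for the isotrope discrepancy. *Ann. Probability* **5** 707–723.

[24] VAPNIK, V. N. (1998). *Statistical Learning Theory.* Wiley, New York.
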